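\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\indic}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\med}{med}
\allowdisplaybreaks

\begin{document}
\title{Sharp concentration bounds for convex functions of unbounded samples:\\ CVaR mixtures are the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical Conditional Value-at-Risk (CVaR), like every empirical convex risk measure, is a convex function of the sample. Talagrand's inequality controls all convex Lipschitz functions of a bounded sample. We find its sharp counterpart for arbitrary independent real random variables, with no assumption on tails, moments or densities. For every sample size, confidence level and symmetric norm, an explicit formula in the Value-at-Risk (VaR) curves of the variables gives the largest deviation of a convex Lipschitz function, up to universal constants. This deviation is always attained by a mixture of empirical CVaRs of excess losses. The proof rests on a coupling that combines Marton's weak transport cost with Talagrand's cost for the exponential distribution.
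\end{abstract}

\section{Introduction}

Risk measures are usually computed from a sample of losses, so a decision based on them is only as reliable as the resulting estimate. The estimates in common use share one property. Empirical Conditional Value-at-Risk (CVaR), spectral risk, shortfall risk and optimized certainty equivalents are all convex functions of the sample. For independent bounded losses this is enough: by Talagrand's inequality \cite{tal95}, every convex Lipschitz function has Gaussian tails, with constants free of the sample size. However, the losses for which risk matters most are unbounded, and Talagrand's inequality can fail even for sub-Gaussian random variables (r.v.s).

Kolla et al.\ \cite{kolla} studied the upper deviations of empirical CVaR for sub-Gaussian and sub-exponential r.v.s, and asked about the lower deviations. Two-sided bounds were later obtained for CVaR \cite{pjk,mgw} and for other risk measures \cite{pb,bt}, under tail or moment assumptions. For general convex functions, the sharp results are of two kinds. The first concerns distributions for which concentration is free of the sample size. These are characterized by a regularity condition on the quantile function \cite{bg,grsst,ss}, and the optimal inequality is known for symmetric r.v.s with log-concave tails \cite{sst}. The second concerns the worst member of a tail class. Here Huang and Tikhomirov \cite{ht}, sharpening truncation bounds such as that of \cite{kz}, found the optimal inequality for the classes between sub-exponential and sub-Gaussian. Neither kind of result describes an arbitrary given distribution at a given sample size. Such a description is known for \emph{sums}, through the work of Lata{\l}a \cite{latala} and of Hitczenko and Montgomery-Smith \cite{hms}. We are not aware of one for convex functions.

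This paper supplies that description. To any independent real r.v.s $X_1,\dots,X_n$ and any symmetric norm we attach an explicit quantity $\Gamma(r)$, built from increments of Value-at-Risk (VaR). Every convex $1$-Lipschitz function stays within $C\Gamma(r)$ of its median, except with probability $Ce^{-r}$. Conversely, some mixture of empirical CVaRs deviates by $\Gamma(r)/C$ with probability at least $e^{-r}/C$. The constant $C$ is universal, and nothing is lost in the exponent, so the result is sharp for polynomial tails as well as light ones. The concentration problem for CVaR mixtures is therefore equivalent to the concentration problem for all convex functions. As consequences, we find the best constant in Talagrand's inequality for every product distribution, up to a universal factor, and we recover the upper bounds of \cite{ht} in a few lines.

Section~\ref{sec:background} defines CVaR mixtures and $\Gamma$. The bounds are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} lists some remaining questions.

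\section{Background}
\label{sec:background}

The VaR of a r.v.\ $Y$ at level $\alpha\in(0,1)$ is $v_\alpha(Y)=\inf\{y:\prob{Y\le y}\ge\alpha\}$. We write $\med Y$ for a median of $Y$. For a sample $x\in\R^n$ and $1\le j\le n$, the empirical CVaR at level $\alpha=1-j/n$ is
\[
\hat c_j(x)=\min_{v\in\R}\Big\{v+\frac1j\sum_{i=1}^n(x_i-v)^+\Big\},
\]
which is the average of the $j$ largest coordinates of $x$.

Let $x_1^*\ge\dots\ge x_n^*$ denote $|x_1|,\dots,|x_n|$ in nonincreasing order. A norm on $\R^n$ is \emph{symmetric} if $\|x\|=\|x^*\|$ for all $x$. Such a norm is nondecreasing in each $|x_i|$. Examples are the $\ell_p$ norms and the \emph{CVaR norm} $\hat c_j(|x|)$. More generally, if $\rho$ is the empirical version of a law-invariant coherent risk measure, then $\rho(|x|)$ is a symmetric norm for which $\rho$ is $1$-Lipschitz. Our only standing assumption is the following.

\medskip
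\noindent\textbf{(A1)} The coordinates of $X=(X_1,\dots,X_n)$ are independent real r.v.s, and $\|\cdot\|$ is a symmetric norm on $\R^n$. Lipschitz constants refer to this norm.
\medskip

The worst-case functions will be CVaRs of the losses in excess of fixed deductibles.

\begin{definition}
A \emph{CVaR mixture} is a function of the form
\[
g(x)=\sum_{j=1}^n\lambda_j\,\hat c_j\big((\tau x-a^{(j)})^+\big),
\]
where $\lambda_j\ge0$, $\tau\in\{-1,1\}$, $a^{(j)}\in(-\infty,\infty]^n$, and the positive part is taken coordinatewise.
\end{definition}

Every CVaR mixture is convex. An infinite deductible removes the corresponding observation.

Next, we index VaR by the log-odds of its level, and measure its increments on that scale:
\[
\varphi_i(s)=v_{1/(1+e^{-s})}(X_i),\qquad \Delta_i(s,h)=\varphi_i(s+h)-\varphi_i(s-h).
\]
Let $\mu$ be the logistic distribution, with distribution function $1/(1+e^{-s})$. If $\xi\sim\mu^n$, then $\varphi(\xi)=(\varphi_i(\xi_i))_{i\le n}$ has the law of $X$.

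\begin{definition}
\label{def:gamma}
For an integer $j\ge1$, let
\[
D_j(h)=\min\Big\{w\ge0:\ \sum_{i=1}^n\prob{\Delta_i(\xi_i,h)>w}\le\frac j2\Big\}\quad\text{if }h\ge1,
\]
and $D_j(h)=hD_j(1)$ if $0\le h<1$. With $\theta(h)=\min(h^2,h)$, define, for $r\ge0$,
\begin{equation}
\label{eq:gamma}
\Gamma(r)=\sup\Big\{\big\|\big(D_1(h_1),\dots,D_n(h_n)\big)\big\|:\ h_1\ge\dots\ge h_n\ge0,\ \sum_{j=1}^n\theta(h_j)\le r\Big\}.
\end{equation}
\end{definition}

For $h\ge1$, $D_j(h)$ is roughly the $j$th largest change in the sample when the odds of the level of each observation are multiplied by $e^{\pm h}$. For i.i.d.\ samples and $j\le n$, it equals $v_{1-j/(2n)}(\Delta_1(\xi_1,h))$. It is always finite, nonincreasing in $j$ and nondecreasing in $h$. Quantile increments on a logarithmic scale also appear in the conditions of \cite{bg,grsst,ss}, which take a supremum over $s$ where we take a rank. The cost $\theta$ is Talagrand's cost for the exponential distribution \cite{tal96}.

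\section{Concentration bounds}
\label{sec:results}

The main result consists of the first two propositions, and the remaining three are consequences. The letter $C$ denotes a universal constant, which may change from one occurrence to the next. In particular, it does not depend on $n$, the norm or the distributions.

\begin{proposition}[\textbf{\textit{Concentration bound: all convex functions}}]
\label{prop:upper}
Under (A1), for every convex $1$-Lipschitz function $f$ and every $r\ge1$,
\[
\prob{|f(X)-\med f(X)|>C\,\Gamma(r)}\le Ce^{-r}.
\]
\end{proposition}
\begin{proof} See Section~\ref{sec:upper}. \end{proof}

\begin{proposition}[\textbf{\textit{Matching lower bound: CVaR mixtures}}]
\label{prop:lower}
Under (A1), for every $r\ge1$ there is a $1$-Lipschitz CVaR mixture $g$ such that, for all $M\in\R$,
\[
\prob{|g(X)-M|\ge\Gamma(r)/C}\ge e^{-r}/C.
\]
\end{proposition}
\begin{proof} See Section~\ref{sec:lower}. \end{proof}

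The lower bound holds for the given distributions, not merely for some member of a class containing them. The upper bound is centred at the median, so it does not address the bias of a risk estimate. However, any error bound that holds with probability greater than $1/2$ locates the median, and Proposition~\ref{prop:upper} then extends it to every confidence level.

Eliminating $\Gamma$ gives a direct comparison.

\begin{proposition}[\textbf{\textit{CVaR mixtures are the worst case}}]
\label{prop:compare}
Under (A1), for every convex $1$-Lipschitz $f$ and every $\epsilon>0$,
\[
\prob{|f(X)-\med f(X)|>C\epsilon}\le C\sup_g\prob{|g(X)-\med g(X)|>\epsilon},
\]
where the supremum is over $1$-Lipschitz CVaR mixtures.
\end{proposition}
\begin{proof} See Section~\ref{sec:cor}. \end{proof}

For Gaussian tails in the Euclidean norm, the sample maximum $\hat c_1$ is already a sufficient test.

\begin{proposition}[\textbf{\textit{Best constant in Talagrand's inequality}}]
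\label{prop:best}
Assume (A1) with the Euclidean norm. Let $\sigma\in[0,\infty]$ be the best constant such that
\begin{equation}
\label{eq:talagrand}
\prob{|f(X)-\med f(X)|>\epsilon}\le2\exp(-\epsilon^2/\sigma^2)
\end{equation}
for all $\epsilon>0$ and all convex $1$-Lipschitz $f$. Then
\[
\sigma_*/C\le\sigma\le C\sigma_*,\qquad\text{where }\sigma_*=\sup_{h\ge1}D_1(h)/\sqrt h.
\]
The same is true if \eqref{eq:talagrand} is required only for the functions $\max_i(\tau x_i-a_i)^+$, with $\tau=\pm1$ and $a\in(-\infty,\infty]^n$.
\end{proposition}
\begin{proof} See Section~\ref{sec:cor}. \end{proof}

For i.i.d.\ samples, $D_1(h)$ increases to the essential supremum of $\Delta_1(\cdot,h)$ as $n\to\infty$. The limit is a quantile condition of the form found in \cite{grsst,ss}, and Proposition~\ref{prop:best} is its version for each finite $n$.

Finally, we estimate $\Gamma$ under the usual tail assumptions. Below, $\beta=2$ is the sub-Gaussian case and $\beta=1$ is the sub-exponential case.

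\begin{proposition}[\textbf{\textit{Light and heavy tails}}]
\label{prop:tails}
Assume (A1), and let $r\ge1$, $b>0$ and $M_1,\dots,M_n\in\R$.

(i) Suppose that $\prob{|X_i-M_i|>x}\le2\exp(-(x/b)^\beta)$ for all $i$ and $x>0$, where $1\le\beta\le2$. Then
\begin{align*}
\Gamma(r)&\le Cb\Big(\sqrt r\,\log^{1/\beta}(e+n/r)+r^{1/\beta}\Big)&&\text{for the Euclidean norm},\\
\Gamma(r)&\le Cb\Big(\sqrt{r/k}\,\log^{1/\beta}(en/k)+(r/k)^{1/\beta}\Big)&&\text{for the CVaR norm }\hat c_k(|x|).
\end{align*}

(ii) Suppose that $\prob{|X_i-M_i|>x}\le(b/x)^q$ for all $i$ and $x>0$, where $q>0$. Then $\Gamma(r)\le C_qb\,(ne^r)^{1/q}$ for the Euclidean norm, where $C_q$ depends only on $q$.
\end{proposition}
\begin{proof} See Section~\ref{sec:cor}. \end{proof}

The first bound in (i) recovers the upper bounds of \cite{ht}, up to constants. The second, with $k=n(1-\alpha)$, applies to both tails of the estimator of \cite{kolla} and of every convex function that is $1$-Lipschitz for the same norm. It needs neither a density nor identical distributions.

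\section{Proofs}
\label{sec:proofs}

We take $X=\varphi(\xi)$ and scale the norm so that $\|(1,0,\dots,0)\|=1$. Then $\|x\|\ge\max_i|x_i|$, and $D_1(r)\le\Gamma(r)$ for $r\ge1$. The proofs of Propositions~\ref{prop:upper} and~\ref{prop:lower} use only that each $\varphi_i:\R\to\R$ is nondecreasing, so we allow arbitrary functions of this kind.

Splitting indices by their residue modulo an integer $K\ge1$ shows that
\begin{equation}
\label{eq:dilate}
y_l^*\le v_{\lceil l/K\rceil}\ \text{ for all }l\quad\Longrightarrow\quad\|y\|\le K\|v\|.
\end{equation}

\begin{lemma}
\label{lem:basic}
(a) Let $y,h\in[0,\infty)^n$. If, for each $j\le n$, at most $3j-3$ coordinates of $y$ exceed $D_j(h_j^*)$, then $\|y\|\le3\Gamma(\sum_i\theta(h_i))$.

(b) For $R\ge1$ and an integer $K\ge1$, we have $\Gamma(R)\le KD_1(R)+K\Gamma(R/K)$.
\end{lemma}
\begin{proof}
In (a), $y^*_{3j-2}\le D_j(h_j^*)$ whenever $3j-2\le n$, so \eqref{eq:dilate} applies.

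For (b), let $h$ be admissible for $\Gamma(R)$, and set $h_l=0$ for $l>n$. Since $h_1\le R$, each of the first $K-1$ entries $D_l(h_l)$ is at most $D_1(R)$. For $Kj\le l<K(j+1)$, we have $D_l(h_l)\le D_j(h_{Kj})$. Monotonicity of $h$ gives $\sum_j\theta(h_{Kj})\le R/K$. Now apply \eqref{eq:dilate} to the entries with $l\ge K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{sec:upper}

We first prove a version that loses a constant factor in $r$, and then remove the loss by truncation. Two lemmas are needed. The first says that $D_j$ controls the ranked increments at a typical point.

\begin{lemma}
\label{lem:typical}
Let $G$ be the set of $s\in\R^n$ such that
\begin{align}
\#\{i:\Delta_i(s_i,h)>D_j(4h)\}&\le2j-2&&\text{for all integers }h,j\ge1,\label{eq:G1}\\
\#\{i:\Delta_i(s_i,1/2)>D_j(1)\}&\le2j-2&&\text{for all integers }j\ge7.\label{eq:G2}
\end{align}
Then $\mu^n(G)\ge3/4$.
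\end{lemma}
\begin{proof}
Half-lines are isoperimetric sets for $\mu$ \cite{bobkov}. This means that enlarging a Borel set $A$ to $A+[-b,b]$ multiplies the odds $\mu(A)/(1-\mu(A))$ by at least $e^b$.

Fix $j$ and $h,b>0$ with $h+b\ge1$. Put $w=D_j(h+b)$ and $p_i=\prob{\Delta_i(\xi_i,h+b)>w}$. The set $\{\Delta_i(\cdot,h+b)>w\}$ contains the $b$-enlargement of $\{\Delta_i(\cdot,h)>w\}$. Hence
\[
\prob{\Delta_i(\xi_i,h)>w}\le\tilde p_i:=\frac{e^{-b}p_i}{e^{-b}p_i+1-p_i}.
\]
Let $N$ and $\tilde N$ be sums of independent Bernoulli r.v.s with parameters $(p_i)$ and $(\tilde p_i)$, respectively. Since $\E N\le j/2$, we have $\prob{N\ge j}\le1/2$. Also, $\mathbb P[\tilde N=k]$ is proportional to $e^{-bk}\prob{N=k}$. Therefore
\[
\mathbb P[\tilde N\ge2j-1]\le\frac{e^{-b(2j-1)}\prob{N\ge j}}{e^{-b(j-1)}\prob{N\le j-1}}\le e^{-bj}.
\]
Take $b=3h$ for \eqref{eq:G1} and $b=h=1/2$ for \eqref{eq:G2}. The total failure probability is at most $\sum_{h,j\ge1}e^{-3hj}+\sum_{j\ge7}e^{-j/2}<1/4$.
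\end{proof}

The second lemma is the key step. Its first cost is due to Marton \cite{marton}, and its second is the long-range part of Talagrand's cost \cite{tal96}. We need one coupling that controls both.

\begin{lemma}
\label{lem:coupling}
Let $\nu,\nu'$ be laws on $\R^n$ with finite relative entropy with respect to $\mu^n$. There is a coupling of $U\sim\nu$ and $V\sim\nu'$ such that
\[
\E\sum_{i=1}^n\prob{U_i\ne V_i\mid U}^2+\E\sum_{i=1}^n|U_i-V_i|\,\indic{|U_i-V_i|>1/4}\le CH,
\]
where $H=\KL(\nu\|\mu^n)+\KL(\nu'\|\mu^n)$.
\end{lemma}
\begin{proof}
\emph{Construction for $n=1$.} Partition $\R$ into the cells $[k/8,(k+1)/8)$, $k\in\mathbb Z$. Let $m_k,p_k,q_k$ be the masses of cell $k$ under $\mu,\nu,\nu'$, and let $\mu_k,\nu_k,\nu_k'$ be the conditional laws on that cell. Generate the cell indices $\kappa,\kappa'$ of $U,V$ by applying their quantile functions to a common uniform r.v. If $\kappa=\kappa'=k$, draw $(U,V)$ from a maximal coupling of $\nu_k$ and $\nu'_k$. Otherwise, draw them independently from $\nu_\kappa$ and $\nu'_{\kappa'}$.

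Let $d_k=\prob{\kappa=\kappa'=k}$, and let $\rho_k,\rho'_k$ be the densities of $\nu_k,\nu_k'$ with respect to $\mu_k$. For $s$ in cell $k$,
\begin{equation}
\label{eq:split}
\prob{U\ne V\mid U=s}=\frac{p_k-d_k}{p_k}+\frac{d_k}{p_k}\Big(1-\frac{\rho'_k(s)}{\rho_k(s)}\Big)^+.
\end{equation}

\emph{Moves within a cell.} We use $((x-y)^+)^2/x\le4(\sqrt x-\sqrt y)^2$, and the inequality $\int(\sqrt\rho-1)^2\le\int\rho\log\rho$ for a density $\rho$ with respect to a probability measure. The mean square of the last term in \eqref{eq:split} is then at most
\[
4\sum_kd_k\int\big(\sqrt{\rho_k}-\sqrt{\rho'_k}\big)^2d\mu_k\le8\sum_kd_k\big(\KL(\nu_k\|\mu_k)+\KL(\nu'_k\|\mu_k)\big)\le8H.
\]
The last step uses $d_k\le\min(p_k,q_k)$ and the chain rule for relative entropy.

\emph{Moves between cells.} Put
\[
F_k=\Big|\sum_{l\ge k}(p_l-m_l)\Big|,\qquad F'_k=\Big|\sum_{l\ge k}(q_l-m_l)\Big|,\qquad e_k=F_k+F_{k+1}+F'_k+F'_{k+1}.
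\]
The events $\{\kappa=k\}$ and $\{\kappa'=k\}$ are intervals of values of the uniform r.v. Comparing their endpoints with those of the corresponding interval for $\mu$, which has length $m_k$, gives
\[
p_k-d_k\le e_k,\qquad\prob{k\text{ lies strictly between }\kappa\text{ and }\kappa'}\le(e_k-m_k)^+\le m_k\theta(e_k/m_k).
\]
If $|U-V|>1/4$, then $|U-V|$ is at most the number of cells strictly between $\kappa$ and $\kappa'$. So the second cost in the lemma is at most $\sum_km_k\theta(e_k/m_k)$.

The first term in \eqref{eq:split} has mean square $\sum_k(p_k-d_k)^2/p_k$. A summand with $p_k\ge m_k/4$ is at most $\min(e_k,4e_k^2/m_k)\le4m_k\theta(e_k/m_k)$. A summand with $p_k<m_k/4$ is at most $p_k\le(\sqrt{m_k}-\sqrt{p_k})^2$, and these add up to at most $H$.

Neighbouring cells have comparable $\mu$-mass, and $\theta(x+y)\le4\theta(x)+4\theta(y)$. The case $n=1$ therefore reduces to the Hardy-type inequality
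\begin{equation}
\label{eq:hardy}
\sum_km_k\theta(F_k/m_k)\le C\,\KL(\nu\|\mu),
\end{equation}
applied to both $\nu$ and $\nu'$.

\emph{Proof of \eqref{eq:hardy}.} Consider $k\ge0$. The terms with $k<0$ are treated in the same way, using $F_k=|\sum_{l<k}(p_l-m_l)|$. Let $\gamma=e^{-1/8}$ and $u_l=|p_l/m_l-1|$. Since $m_k$ is within a constant factor of $\gamma^k$,
\[
F_k/m_k\le C\sum_{t\ge0}\gamma^tu_{k+t}.
\]
Call a term \emph{large} if $\gamma^{t/4}u_{k+t}>1$, and \emph{small} otherwise. By $\theta(x+y)\le4x+4y^2$ and the Cauchy--Schwarz inequality,
\[
m_k\theta(F_k/m_k)\le C\sum_{t\text{ large}}\gamma^{k+t}u_{k+t}+C\sum_{t\text{ small}}\gamma^{k+t}\gamma^{t/2}u_{k+t}^2.
\]
Sum over $k$, and collect the terms with $k+t=l$. Large terms occur only if $u_l>1$, and then there are at most $1+32\log u_l$ of them. Over the small terms, $\gamma^{t/2}u_l^2$ is a geometric sequence bounded by $\min(u_l^2,1)$. The total is thus at most $C\sum_lm_lu_l\log(1+u_l)$. Finally, $|x-1|\log(1+|x-1|)\le2(x\log x-x+1)$ for $x\ge0$, so
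\[
\sum_lm_lu_l\log(1+u_l)\le2\sum_lp_l\log(p_l/m_l)\le2\,\KL(\nu\|\mu).
\]

\emph{General $n$.} We tensorize as in \cite{marton}. Given $(U_{<i},V_{<i})$, couple the conditional laws of the $i$th coordinate under $\nu(\cdot\mid U_{<i})$ and $\nu'(\cdot\mid V_{<i})$ as above. Then $U\sim\nu$ and $V\sim\nu'$. Moreover, $U_{>i}$ is conditionally independent of $V_{\le i}$ given $U_{\le i}$. By Jensen's inequality,
\[
\E\,\prob{U_i\ne V_i\mid U}^2=\E\,\prob{U_i\ne V_i\mid U_{\le i}}^2\le\E\,\prob{U_i\ne V_i\mid U_{\le i},V_{<i}}^2.
\]
Apply the one-dimensional bound given $(U_{<i},V_{<i})$, sum over $i$, and use the chain rule.
\end{proof}

\begin{proposition}[\textbf{\textit{Concentration bound: coarse version}}]
\label{prop:coarse-upper}
There is a universal integer $K$ such that, for every convex $1$-Lipschitz $f$ and every $r\ge1$,
\[
\prob{|f(X)-\med f(X)|>6\Gamma(Kr)}\le2e^{-r}.
\]
\end{proposition}
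\begin{proof}
Let $A,A'\subset\R^n$ be Borel sets with $\mu^n(A)\mu^n(A')\ge e^{-r}/4$, one of which is contained in $G$. We claim that there are a point $s\in A$ and a bounded random vector $V\in A'$ with
\begin{equation}
\label{eq:claim}
\|\varphi(s)-\E\varphi(V)\|\le6\Gamma(Kr).
\end{equation}

Apply Lemma~\ref{lem:coupling} to $\mu^n(\cdot\mid A)$ and $\mu^n(\cdot\mid A')$. Here $H\le r+\log4\le3r$, so the total cost is at most $R=Cr$. Choose $s\in A$ for which the cost given $U=s$ is at most $R$, and let $V$ have its conditional law. For $v\in\R^n$, put $S(v)=\{i:|v_i-s_i|>1/4\}$. By Markov's inequality, the event
\begin{equation}
\label{eq:far}
\sum_{i\in S(V)}|V_i-s_i|\le2R
\end{equation}
has probability at least $1/2$. Condition $V$ on this event too. Then $V$ is bounded, $|S(V)|\le8R$, and the probabilities $\pi_i=\prob{V_i\ne s_i}$ satisfy $\sum_i\pi_i^2\le4R$.

Choose a reference point $s^0\in G$ as follows. If $A\subset G$, take $s^0=s$. Otherwise, take a point of $A'$ that satisfies \eqref{eq:far}. Let $S_0$ consist of $S(s^0)$ and the indices of the $\min(12,n)$ largest values of $\Delta_i(s_i^0,1/2)$. Put $T=S(V)\cup S_0$ and $z_i=|\varphi_i(s_i)-\varphi_i(V_i)|$.

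\emph{Coordinates in $T$.} Let $h_i=1+\lfloor|V_i-s_i|\rfloor$ for $i\in T$, and $h_i=0$ otherwise. Then $\sum_ih_i\le|T|+2R\le18R+12$. At least one of $s$ and $V$ lies in $G$; call it $u$. For $i\in T$, we have $z_i\le\Delta_i(u_i,h_i)$.

Let $j\le|T|$. At most $j-1$ indices have $h_i>h_j^*$. By \eqref{eq:G1}, at most $2j-2$ indices have $\Delta_i(u_i,h^*_j)>D_j(4h^*_j)$. So at most $3j-3$ indices in $T$ have $z_i>D_j(4h_j^*)$, and this is trivially true for $j>|T|$ as well. Lemma~\ref{lem:basic}(a) gives, almost surely,
\begin{equation}
\label{eq:inT}
\big\|(z_i\indic{i\in T})_i\big\|\le3\Gamma(72R+48).
\end{equation}

\emph{Coordinates outside $T$.} Here both $s_i$ and $V_i$ are within $1/2$ of $s_i^0$. Hence
\[
\E[z_i\indic{i\notin T}]\le y_i:=\pi_i\,\Delta_i(s_i^0,1/2)\,\indic{i\notin S_0}.
\]
Apply \eqref{eq:G2} with $j+6$ in place of $j$. Since the twelve largest values have been removed, at most $2j-2$ indices outside $S_0$ have $\Delta_i(s_i^0,1/2)>D_j(1)$. At most $j-1$ indices have $\pi_i>\pi_j^*$. As $\pi_j^*D_j(1)=D_j(\pi_j^*)$, Lemma~\ref{lem:basic}(a) gives $\|y\|\le3\Gamma(4R)$. Together with the expectation of \eqref{eq:inT}, this proves \eqref{eq:claim}.

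By \eqref{eq:claim} and convexity,
\begin{equation}
\label{eq:jensen}
f(\varphi(s))\le\E f(\varphi(V))+6\Gamma(Kr).
\end{equation}
Let $M=\med f(X)$. The sets $G\cap\{f\circ\varphi\le M\}$ and $G\cap\{f\circ\varphi\ge M\}$ both have measure at least $1/4$. If $\{f\circ\varphi>M+6\Gamma(Kr)\}$ had measure at least $e^{-r}$, then taking it as $A$, with the first of these sets as $A'$, would contradict \eqref{eq:jensen}. For the lower tail, take the second set as $A$, and $A'=\{f\circ\varphi<M-6\Gamma(Kr)\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume $r\ge5$, since a large $C$ covers smaller $r$. As in the theory of sums \cite{hms}, we separate the effect of a single large observation.

Let $w=D_1(r)$ and $p_i=\prob{\Delta_i(\xi_i,r)>w}$, so that $\sum_ip_i\le1/2$. Call $(s-r,s+r)$ a \emph{good window} for $i$ if $\Delta_i(s,r)\le w$, and let $O_i$ be the union of these windows.

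Suppose that $u\ge0$ and $u\notin O_i$. Then $\Delta_i(\cdot,r)>w$ throughout $(u-r,u+r)$, so this interval has $\mu$-mass at most $p_i\le1/2$. Since $\mu([-1,2])>1/2$, we must have $u\ge r-1$. The logistic density is at least $e^{-|s|}/4$, and therefore
\[
p_i\ge\mu\big((u-r+1,u-r+2)\big)\ge\tfrac14e^{r-u-2},\qquad\mu([u,\infty))\le e^{-u}\le30p_ie^{-r}.
\]
The case $u\le0$ is symmetric. Thus $0\in O_i$, and the component $I_i$ of $O_i$ containing $0$ satisfies $\mu(\R\setminus I_i)\le60p_ie^{-r}$.

Let $\tilde\varphi_i$ be $\varphi_i$ clipped to $[\inf_{I_i}\varphi_i,\sup_{I_i}\varphi_i]$, and define $\tilde X,\tilde D_j,\tilde\Gamma$ from these functions. Then $\mathbb P[\tilde X\ne X]\le30e^{-r}$. Clipping does not enlarge increments, so $\tilde\Gamma\le\Gamma$.

Consider a compact subinterval of $I_i$ of length $\ell$, and a minimal cover of it by good windows. These windows lie in an interval of length $\ell+4r$ and cover no point three times, so there are at most $\ell/r+4$ of them. The increment of $\varphi_i$ over the subinterval is thus at most $(\ell/r+4)w$. It follows that $\tilde D_1(Kr)\le(2K+4)w$. By Lemma~\ref{lem:basic}(b) and $w\le\Gamma(r)$,
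\[
\tilde\Gamma(Kr)\le K(2K+4)w+K\tilde\Gamma(r)\le K(2K+5)\Gamma(r).
\]
Proposition~\ref{prop:coarse-upper}, applied to $\tilde X$, now gives
\[
\mathbb P\big[|f(X)-\med f(\tilde X)|>6K(2K+5)\Gamma(r)\big]\le32e^{-r}<1/2.
\]
In particular, the medians of $f(X)$ and $f(\tilde X)$ differ by at most $6K(2K+5)\Gamma(r)$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{sec:lower}

Let $X'=\varphi(\xi')$ be an independent copy of $X$. For all $M$ and $w$,
\begin{equation}
\label{eq:copy}
\prob{g(X)-g(X')\ge w}\le2\,\prob{|g(X)-M|\ge w/2},
\end{equation}
so it suffices to bound the left side from below. Write $\bar\mu(k)=\mu((k,\infty))$, and note that $\bar\mu(k+h)\ge e^{-h}\bar\mu(k)$ for $h\ge0$. We set $\varphi_i(\infty)=\infty$.

By \emph{reflection} we mean replacing each $\varphi_i(s)$ with $-\varphi_i(-s)$, and $\xi$ with $-\xi$. This replaces $X$ with $-X$ and leaves every $D_j(h)$ unchanged. The next lemma chooses the deductibles.

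\begin{lemma}
\label{lem:thresholds}
Let $h\ge1$ and $D_j(h)>0$. Possibly after reflection, there are $k_1,\dots,k_n\in[0,\infty]$ such that
\[
\frac j8\le\sum_i\bar\mu(k_i)\le\frac j8+\frac12,\qquad\varphi_i(k_i+h)-\varphi_i(k_i)\ge\frac{D_j(h)}4\ \text{ whenever }k_i<\infty.
\]
\end{lemma}
\begin{proof}
Put $w=D_j(h)$. Minimality of $w$ gives $\sum_i\prob{\Delta_i(\xi_i,h)\ge w}\ge j/2$. Split $\Delta_i(s,h)$ into the increments of $\varphi_i$ over the positive and negative parts of $[s-h,s+h]$. Possibly after reflection, the sets
\[
A_i=\big\{s:\varphi_i((s+h)^+)-\varphi_i((s-h)^+)\ge w/2\big\}
\]
satisfy $\sum_i\mu(A_i)\ge j/4$.

If $\mu(A_i)=0$, set $k_i=\infty$. Otherwise, choose $s\in A_i$ with $\bar\mu(s)\ge\mu(A_i)/2$. At least one of the choices $k_i=s^+$ and $k_i=(s-h)^+$ gives $\varphi_i(k_i+h)-\varphi_i(k_i)\ge w/4$. For either choice, $\bar\mu(k_i)\ge\min(1/2,\bar\mu(s))\ge\mu(A_i)/2$. Thus $\sum_i\bar\mu(k_i)\ge j/8$. Each term is at most $1/2$, so resetting some of the $k_i$ to $\infty$ brings the sum into the required range.
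\end{proof}

We shall apply the lemma to several values of $j$ at once, each carrying a nonnegative weight. Some of these need reflection and some do not. We \emph{retain} the class with at least half of the total weight, reflect if it requires this, and denote its thresholds by $k_{ij}$. For all other $j$, including those with $D_j(h)=0$, we set $k_{ij}=\infty$. Below, \emph{dyadic} means a power of two not exceeding $n$.

\begin{proposition}[\textbf{\textit{Lower bound: coarse version}}]
\label{prop:coarse-lower}
There is a universal integer $K$ such that, for every $r\ge1$, some $1$-Lipschitz CVaR mixture $g$ satisfies
\[
\prob{g(X)-g(X')\ge\Gamma(r)/C}\ge e^{-Kr}.
\]
\end{proposition}
\begin{proof}
Choose $h$ admissible in \eqref{eq:gamma} such that the nonincreasing vector $v=(D_j(h_j))_j$ has $\|v\|\ge\Gamma(r)/2$. By duality and symmetry, there are $t_1\ge\dots\ge t_n\ge0$ with
\begin{equation}
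\label{eq:dual}
\sum_lt_lv_l=\|v\|,\qquad\sum_lt_lx_l^*\le\|x\|\quad\text{for all }x.
\end{equation}
Set $t_l=0$ for $l>n$; sums over $l$ stop at $n$. Let $B\ge256$ be a universal constant, fixed in Case 2, and let $J$ be the power of two with $Br\le J<2Br$. One of the following two cases occurs.

\medskip
\noindent\emph{Case 1: $\sum_{l<J}t_lv_l\ge\Gamma(r)/4$.}
Put $\bar h_l=\max(h_l,1)$, so that $\sum_{l<J}\bar h_l\le2J$. Apply Lemma~\ref{lem:thresholds} to each dyadic $j<J$, with step $\bar h_j$ and weight $jt_jD_j(\bar h_j)$. Define
\[
k_i=\min_jk_{ij},\qquad a_i=\varphi_i(k_i),\qquad g(x)=\sum_lt_l\big((x-a)^+\big)^*_l.
\]
This is a CVaR mixture with $\lambda_l=l(t_l-t_{l+1})$, and it is $1$-Lipschitz by \eqref{eq:dual}. Since $\bar\mu(k_i)\le1/2$ and $\sum_i\bar\mu(k_i)\le J$, we have $\prob{g(X')=0}\ge e^{-2J}$.

For a retained $j$, let $E_j$ be the event that $\xi_i>k_{ij}+\bar h_j$ for at least $\lceil j/16\rceil$ indices $i$. The number of $i$ with $\xi_i>k_{ij}$ has mean at least $j/8$ and variance at most its mean. By the Paley--Zygmund inequality, it is at least $\lceil j/16\rceil$ with probability at least $1/36$. Given this set of indices, each of them exceeds its threshold by $\bar h_j$ independently, with probability at least $e^{-\bar h_j}$. Hence $\prob{E_j}\ge e^{-5j\bar h_j}$.

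The events $E_j$ are increasing in the independent r.v.s $\xi_i$, so they are positively correlated by Harris's inequality. Since $\sum_{\text{dyadic }j<J}j\bar h_j\le2\sum_{l<J}\bar h_l\le4J$, they all occur with probability at least $e^{-20J}$. When they do, $Y=(X-a)^+$ satisfies $Y^*_{\lceil j/16\rceil}\ge D_j(\bar h_j)/4$ for every retained $j$. Consequently,
\[
\sum_{l<J}t_lv_l\le2\sum_{j\text{ retained}}jt_jD_j(\bar h_j)\le8\sum_{j\text{ dyadic}}j\,t_{\lceil j/16\rceil}Y^*_{\lceil j/16\rceil}\le16\sum_lt_{\lceil l/16\rceil}Y^*_{\lceil l/16\rceil}\le256\,g(X).
\]
Thus $g(X)-g(X')\ge\Gamma(r)/1024$ with probability at least $e^{-22J}\ge e^{-44Br}$.

\medskip
\noindent\emph{Case 2: $\sum_{l\ge J}t_lv_l\ge\Gamma(r)/4$.}
For $l\ge J>r$ we have $h_l<1$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}
\label{eq:W}
\Gamma(r)/4\le\sqrt r\,W,\qquad\text{where }W^2=\sum_{l\ge J}t_l^2D_l(1)^2.
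\end{equation}
In this case, $j$ and $j'$ range over the dyadic integers that are at least $J$. Apply Lemma~\ref{lem:thresholds} to each $j$, with step $1$ and weight $jt_j^2D_j(1)^2$. The retained weights add up to at least $W^2/2$. Define
\[
\bar k_{ij}=\min_{j'\le j}k_{ij'},\qquad a_i^{(j)}=\varphi_i(\bar k_{ij}),\qquad g(x)=\sum_jj(t_j-t_{2j})\,\hat c_j\big((x-a^{(j)})^+\big).
\]
This CVaR mixture is $1$-Lipschitz, because
\[
|g(x)-g(y)|\le\sum_j(t_j-t_{2j})\sum_{l\le j}(x-y)_l^*\le\sum_lt_l(x-y)_l^*\le\|x-y\|.
\]

With high probability, $g(X)$ is a sum of independent terms. Indeed, $\sum_i\bar\mu(\bar k_{ij})\le\sum_{j'\le j}j'/4\le j/2$. By the Chernoff bound, $(X-a^{(j)})^+$ has more than $j$ nonzero coordinates with probability at most $e^{-j/6}$. So, except with probability $\sum_je^{-j/6}$,
\[
g(X)=\sum_i\psi_i(X_i),\qquad\text{where }\psi_i(x)=\sum_j(t_j-t_{2j})(x-a_i^{(j)})^+.
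\]
The deductibles $a_i^{(j)}$ are nonincreasing in $j$. Hence the nondecreasing function $\psi_i$ has slope at least $t_j$ to the right of $a_i^{(j)}$.

Put $z_i=|\psi_i(X_i)-\psi_i(X_i')|$, and let $j$ be retained. If $\xi_i>k_{ij}+1$ and $\xi_i'\le0$, then $z_i\ge t_jD_j(1)/4$. The expected number of such $i$ is at least $j/(16e)\ge j/64$. By the Chernoff bound, there are at least $j/128$ of them, except with probability $e^{-j/512}$. For large $B$, this holds for all retained $j$ with probability at least $1/2$. The ranges $j/256<l\le j/128$ are disjoint and lie above $r$. On this event, therefore,
\begin{equation}
\label{eq:z}
\sum_{l>r}(z_l^*)^2\ge\sum_{j\text{ retained}}\frac j{256}\cdot\frac{t_j^2D_j(1)^2}{16}\ge\frac{W^2}{8192}.
\end{equation}

Given $z$, the sum $\sum_i(\psi_i(X_i)-\psi_i(X'_i))$ has the law of $\sum_i\eta_iz_i$, with independent uniform signs $\eta_i$. By a theorem of Montgomery-Smith \cite{ms}, there is a universal $C_0$ such that, for every fixed $z$ and $r\ge1$,
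\[
\mathbb P\Big[\sum_i\eta_iz_i\ge\frac{\sqrt r}{C_0}\Big(\sum_{l>r}(z^*_l)^2\Big)^{1/2}\Big]\ge e^{-C_0r}.
\]
Combining this with \eqref{eq:W} and \eqref{eq:z} yields
\[
\prob{g(X)-g(X')\ge\Gamma(r)/C}\ge\tfrac12e^{-C_0r}-2\sum_{j\ge J}e^{-j/6}\ge\tfrac14e^{-C_0r},
\]
once $B$ is large enough in terms of $C_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $K$ from Proposition~\ref{prop:coarse-lower}, and put $r'=\max(1,r/K)$. By Lemma~\ref{lem:basic}(b), one of $\Gamma(r')$ and $D_1(r)$ is at least $\Gamma(r)/(2K)$. In the first case, Proposition~\ref{prop:coarse-lower} at level $r'$ and \eqref{eq:copy} suffice, because $e^{-Kr'}\ge e^{-K}e^{-r}$.

In the second case, we may assume $D_1(r)>0$. Apply Lemma~\ref{lem:thresholds} with $j=1$ and $h=r$, and let $g(x)=\max_i(x_i-\varphi_i(k_i))^+$. Then $\prob{g(X')=0}\ge3/8$, and
\[
\prob{g(X)\ge D_1(r)/4}\ge1-\exp(-e^{-r}/8)\ge e^{-r}/16.
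\]
By \eqref{eq:copy}, for every $M$,
\begin{equation}
\label{eq:max}
\prob{|g(X)-M|\ge D_1(r)/8}\ge\tfrac3{256}e^{-r},
\end{equation}
which completes the proof.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:compare}--\ref{prop:tails}}
\label{sec:cor}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $C_1$ be a constant valid in both Propositions~\ref{prop:upper} and~\ref{prop:lower}, and let $\delta$ be the supremum in the statement. The claim is trivial if $C_1\delta\ge1/e$. Otherwise, take any $r\ge1$ with $e^{-r}>C_1\delta$. Proposition~\ref{prop:lower} forces $\Gamma(r)\le C_1\epsilon$. By Proposition~\ref{prop:upper}, a deviation of more than $C_1^2\epsilon$ then has probability at most $C_1e^{-r}$. Let $e^{-r}$ decrease to $C_1\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
For all $j$ and $h$, we have $D_j(h)^2\le\sigma_*^2\theta(h)$, so $\Gamma(r)\le\sigma_*\sqrt r$. Proposition~\ref{prop:upper} gives a tail bound of the form $C\exp(-\epsilon^2/(C\sigma_*^2))$. Since probabilities are at most $1$, the prefactor can be reduced to $2$ by enlarging the other constant.

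Conversely, the construction leading to \eqref{eq:max} works for every $r\ge1$ with $D_1(r)>0$, and it produces a function of the form $\max_i(\tau x_i-a_i)^+$. If \eqref{eq:talagrand} holds for these functions, then $D_1(r)^2\le64\sigma^2(r+\log171)\le C\sigma^2r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
If $\prob{|X_i-M_i|>x}<e^{-|s|}/2$, then $|\varphi_i(s)-M_i|\le x$. Also, $\sum_i\prob{|\xi_i|>\log(4n/j)}\le j/2$ for $j\le n$.

In case (i), these facts give $D_j(h)\le2b(\log(4n/j)+h+2)^{1/\beta}$ for $h\ge1$. With $L_j=\log^{1/\beta}(en/j)$, it follows that
\[
D_j(h)\le Cb\big(\min(h,1)L_j+h^{1/\beta}\indic{h\ge1}\big)\quad\text{for all }h\ge0.
\]
Any admissible $h$ has $\sum_j\min(h_j,1)^2\le r$ and $\sum_jh_j\indic{h_j\ge1}\le r$. Further, $\sum_{j\le k}L_j^2\le CkL_k^2$ for $k\le n$. The Euclidean norms of the two terms in parentheses are thus at most
\[
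\Big(\sum_{j\le\min(\lceil r\rceil,n)}L_j^2\Big)^{1/2}\le C\sqrt r\,\log^{1/\beta}(e+n/r)\qquad\text{and}\qquad r^{1/\beta}.
\]
Their CVaR norms are at most $CL_k\sqrt{r/k}$, by the Cauchy--Schwarz inequality, and $(r/k)^{1/\beta}$, by Jensen's inequality.

In case (ii), the same facts give $D_j(h)\le2b(12ne^h)^{1/q}$ for $h\ge1$. Since $e^{2h/q}/h$ is convex in $h$,
\[
\Gamma(r)^2\le4b^2(12n)^{2/q}\,r\max_{1\le h\le r}\frac{e^{2h/q}}h=4b^2(12n)^{2/q}\max\big(re^{2/q},e^{2r/q}\big)\le C_q^2b^2(ne^r)^{2/q}.\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:onesided}
Linear functions cannot replace CVaR mixtures in Proposition~\ref{prop:compare}, and $\Gamma$ need not be sharp for lower deviations taken alone. To see both points, take the Euclidean norm and Bernoulli r.v.s with mean $1/(4n)$. The sample maximum exceeds its median by $1$ with probability at least $1/5$. On the other hand, $\E\langle t,X\rangle^2\le1/n$ whenever $\|t\|_2\le1$. A convex $1$-Lipschitz $f$ has median $f(0)$, and satisfies $f(x)\ge f(0)+\langle t,x\rangle$ for one such $t$. So $f(X)$ falls more than $\epsilon$ below its median with probability at most $1/(n\epsilon^2)$.
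\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We determined the two-sided concentration of convex Lipschitz functions of independent real r.v.s, up to universal constants, for all distributions and all symmetric norms. The answer is read off the VaR curves of the coordinates, and it is attained by mixtures of empirical CVaRs of excess losses. Bounded, light-tailed and heavy-tailed samples are covered by the same formula.

Two questions remain. Remark~\ref{rem:onesided} shows that the worst lower deviation can be much smaller than $\Gamma$, and a formula for it would quantify how far a risk estimate can fall below its typical value. It would also be useful to treat norms that are not symmetric, such as the operator norm of a random matrix.

\end{document}
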